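# FACTS: Fitting Additive Co-Clusterings from Thin Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sum of $s$ co-clusterings of size $k\times k$ describes a user by $s\log_2 k$ bits, although its rank can be of order $sk$. We show that an efficient algorithm can turn this saving in bits into a saving in ratings. Let $M$ be an arbitrary bounded $m\times n$ matrix with $m\ge n$, and fix $\kappa>0$. From
$$O\big(\epsilon^{-4-\kappa}(m\log k+k\sqrt{mn}\,\log n)\big)+\mathrm{poly}(k/\epsilon)$$
random entries, we compute an additive co-clustering in time polynomial in $m,n,k$ and $1/\epsilon$. Its mean squared error exceeds that of any sum of $k\times k$ co-clusterings by at most $2\epsilon(1+\Lambda)$, where $\Lambda$ is the sum of their norms. No generative model, separation or incoherence is assumed. When users sufficiently outnumber movies, the number of ratings per user is logarithmic in $k$, whereas guarantees based on rank are linear in $k$. The result extends to mixed-membership models and unions of subspaces. The term $m\log k$ is necessary for all estimators, and the term $k\sqrt{mn}$ is necessary for low-degree polynomials.

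## 1 Introduction

How many movies must a user rate before we can predict her other ratings? For a factorization model the answer is roughly the rank. Beutel, Ahmed and Smola [1] proposed a different model, ACCAMS, which adds up small block-constant matrices called stencils. It matched the best factorization models on Netflix with far fewer bits, and they appealed to Occam's razor to interpret this success. Their approximation theorem concerns fully observed matrices. It leaves open whether any efficient algorithm can learn such a model from as few ratings as its short description suggests.

### 1.1 Bits and ratings

A $k\times k$ stencil can have rank $k$, yet it spends only $\log_2k$ bits on each user. Exhaustive search learns a single stencil from about $\log k$ ratings per user [10]. Efficient low-rank methods need about $k$, which is exponentially more.

Sums make the computational problem harder. The users of a sum of $s$ stencils fall into as many as $k^s$ types, so treating the model as one mixture is too expensive. Fitting one stencil at a time is also difficult, since the other stencils act as structured noise that may be much stronger than the signal.

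We overcome both difficulties when there are many more users than movies. This is the regime in which each user supplies few ratings and each movie receives many.

### 1.2 Users who share no movie

With so few ratings, two given users rarely have a movie in common. Pooling all users reveals a subspace $V$, of dimension about $k$, that nearly contains the cluster centers. But least squares in $V$ again needs $k$ ratings. A linear filter of trace one tolerates much more noise, at the price of capturing only a $1/k$ share of each of $k$ directions.

Our main idea is to place the trace-one filter on the tensor power $V^{\otimes t}$ and apply it to $t$ small batches of a user's ratings. Its score factors into $t$ quadratic forms on $V$. Each form is itself a filter of trace one, selected by the user's earlier batches. The loss of $1/k$ is thus shared among $t$ factors and becomes $k^{-1/t}$, which is a constant for $t=\log_2k$. A good filter can be found by concave maximization, without ever identifying the clusters.

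### 1.3 Contributions

- We give FACTS, a polynomial-time completion algorithm that competes with all additive co-clusterings of bounded total norm, on every bounded matrix (Theorem 3 and Corollary 4). Its output is an additive co-clustering with stencils of the same size.
- For tall matrices it needs a number of ratings per user that is logarithmic in $k$. The same holds for mixed-membership models and unions of subspaces.
- We prove lower bounds showing that, at fixed accuracy, the two main terms of the sample size have the right form up to the factor $\log n$ (Section 6).

**Outline.** Section 2 reviews earlier work and Section 3 states the guarantees. Section 4 shows how to make progress against one unknown clustering. Section 5 passes to sums and proves the main theorem. Section 6 contains the lower bounds.

## 2 Related Work

**Recommender systems.** Completion guarantees based on rank or on factorization norms [12, 20] cost order $k$ ratings per user for a general $k\times k$ stencil. The mixture algorithm of [13] needs a number of observations per user that is polynomial in $k$ and in a conditioning parameter. For tall matrices, the movie subspace can be estimated from two ratings per user [3]. Our first step is of this standard kind. Unions of subspaces can be completed exactly from few entries per vector under geometric assumptions [6], but at low sampling rates that result needs superpolynomially many vectors.

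**Co-clustering.** Gao, Lu, Ma and Zhou [10] determine the minimax rate for one stencil and ask for an efficient substitute for their estimator. Efficient algorithms are known for planted models with distinguishable clusters [23, 24], and so are low-degree barriers [15].

The closest statistical result is due to Even, Giraud and Verzelen [7]. For balanced Gaussian mixtures they obtain a threshold of the form $\log k+k\sqrt{n/m}$, up to logarithms, in a wide range of regimes. So the form of our bound is already known for one planted clustering. What is new is that it can be attained for arbitrary matrices and for sums.

**Moment methods.** Liu and Li [14] and Diakonikolas and Kane [4] learn mixtures by storing high-order moments in nested subspaces, that is, as tensor trains [17]; see also [5]. Lemma 6 is their device, adapted to a population that need not be a small mixture. Lemmas 7 and 8 and the concave program turn it into a predictor that needs no model assumptions. The factorization in Lemma 7 is the chain rule used to sample from tensor networks [8].

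**Matrix approximation.** Our outer loop is an energy argument in the manner of Frieze and Kannan [9]. Deducing a loss guarantee from accuracy against tests, together with calibration, follows [11]. Using data points as atoms, as in Lemma 10, appears in worst-case dictionary learning from complete data [2].

## 3 Matrix Completion

### 3.1 Model

Let $m\ge n\ge2$ and $k\ge2$. The matrix $M\in[-1,1]^{m\times n}$ is arbitrary, and any noise in the ratings is part of it. Each entry is revealed independently with probability $p$. We write $N=pmn$.

Inner products are averages:
$$\langle x,y\rangle=\frac1n\sum_jx_jy_j,\qquad \langle A,B\rangle=\frac1{mn}\sum_{i,j}A_{ij}B_{ij}.$$
Thus $\|M-S\|$ is the root mean squared error. We write $x^*y=\langle x,y\rangle$, and $xy^*$ is the operator $v\mapsto\langle y,v\rangle x$. The letter $C$ denotes a large absolute constant. Running times count real arithmetic operations, with eigendecomposition and Gaussian sampling as primitives.

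**Definition 1 (Stencil [1]).** A *stencil* is a matrix $S_{ij}=T_{c_id_j}$ with $T\in\mathbb R^{k\times k}$ and labels $c_i,d_j\in\{1,\dots,k\}$. A *row stencil* is any matrix with at most $k$ distinct rows.

**Definition 2 (Stencil norms).** Let $\|X\|_{\rm st}$ be the maximum of $\langle X,S\rangle$ over stencils with $\|S\|\le1$. Let $\|X\|_{\rm row}$ be the same maximum over row stencils.

Clearly $\|X\|_{\rm st}\le\|X\|_{\rm row}\le\|X\|$. Moreover,
$$\|X\|_{\rm row}^2=\max\sum_c\alpha_c\|\mu_c\|^2. \tag{1}$$
Here the maximum is over partitions of the rows into at most $k$ classes, $\alpha_c$ is the fraction of rows in class $c$, and $\mu_c$ is their mean.

### 3.2 Completion Guarantees

**Theorem 3 (Completion).** *Let $0<\epsilon\le1/2$, let $t\ge2$ be an integer, and put $K=k^{1/t}$. Suppose that*
$$N\ \ge\ C\epsilon^{-4}\big(tK^2m+Kk\sqrt{mn}\,\log n\big)+(k/\epsilon^t)^C. \tag{2}$$
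*In time $\mathrm{poly}(m,n,k,\epsilon^{-t})$, FACTS returns a matrix $F$ and a sum $\hat S$ of $O(\epsilon^{-8})$ stencils. With probability at least $0.9$, all four quantities*
$$\|M-F\|_{\rm row},\qquad|\langle M-F,F\rangle|,\qquad\|M-\hat S\|_{\rm st},\qquad|\langle M-\hat S,\hat S\rangle|$$
*are at most $\epsilon$.*

To obtain polynomial time, fix $0<\kappa\le1$ and take
$$t=\max\Big\{2,\Big\lceil\frac{2\log k}{\kappa\log(1/\epsilon)}\Big\rceil\Big\}.$$
Then $K^2\le\epsilon^{-\kappa}$, $t=O(\kappa^{-1}\log k)$ and $\epsilon^{-t}\le\epsilon^{-2}k^{2/\kappa}$. This gives the bound in the abstract. In particular,
$$O(\epsilon^{-4-\kappa}\log k)\text{ ratings per user suffice when } m\ge nk^2\log^2n+(k/\epsilon)^{O(1/\kappa)}. \tag{3}$$

**Corollary 4 (Oracle inequality).** *On the event in Theorem 3, every finite sum of stencils $S=\sum_lS_l$ satisfies*
$$\|M-\hat S\|^2\le\|M-S\|^2+2\epsilon(1+\Lambda),\qquad\Lambda=\sum_l\|S_l\|.$$
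*The same inequality holds with $F$ in place of $\hat S$ for every finite sum of row stencils.*

**Proof.** Expanding the square gives
$$\|M-\hat S\|^2+\|\hat S-S\|^2=\|M-S\|^2+2\langle M-\hat S,S\rangle-2\langle M-\hat S,\hat S\rangle.$$
The last two terms are at most $2\epsilon\Lambda$ and $2\epsilon$. The proof for $F$ is identical. ∎

Here are three consequences for constant excess error, in the regime (3).

- **Additive co-clustering.** For $s$ mutually orthogonal stencils with $\|S\|\le1$ we have $\Lambda\le\sqrt s$. Hence $O(s^{2+\kappa}\log k)$ ratings per user suffice, in time polynomial in $s$. For arbitrary stencils of norm at most one, the bound is $O(s^{4+\kappa}\log k)$.
- **Mixed membership.** Suppose each row of $S$ is a convex combination of $k$ unknown vectors of norm at most one. Letting each row pick one vector at random writes $S$ as an average of row stencils, so $\Lambda\le1$. Hence $O(\log k)$ ratings per user suffice.
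- **Unions of subspaces.** Suppose each row of $S$ has norm at most one and lies in one of $q$ unknown subspaces of dimension $r$. It then lies in $\sqrt r$ times the convex hull of $k=2qr$ signed basis vectors. Hence $O(r^{2+\kappa}\log(2qr))$ ratings per user suffice, while the rank can be $qr$.

## 4 Learning from a Single Clustering

Fix $X\in[-1,1]^{m\times n}$ with rows $x_i$. It will later be a residual. Our goal is to reduce its norm whenever $\|X\|_{\rm row}$ is large.

A *batch of size $b$* from a row $x$ is the vector $\hat x$ that equals $(n/b)x_j$ on a uniformly random set of $b$ columns and is zero elsewhere. Sampling without replacement does not increase variance, so
$$\mathbb E\hat x=x,\qquad\|\hat x\|^2\le n/b,\qquad\operatorname{Cov}(\hat x)\preceq I/b. \tag{4}$$
For now we assume that independent batches are available on request. Section 5.3 obtains them from the revealed entries. A *draw* is a row chosen uniformly at random.

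### 4.1 Inferring the Movie Subspace

**Lemma 5 (Subspace).** *Let $0<\eta\le1$ and $C\eta^{-1}\sqrt{n/m}\,\log n\le b_0\le n$. From two batches of size $b_0$ per row, one can compute a nonzero subspace $V$ of dimension $R\le\lceil1/\eta\rceil$ such that, with probability at least $0.9$,*
$$\operatorname{avg}_i\langle v,x_i\rangle^2\le5\eta\|v\|^2\quad\text{for all }v\perp V.$$

**Proof.** Let $\Sigma=\operatorname{avg}_ix_ix_i^*$, which has trace at most one. Let $\hat\Sigma$ be the symmetric part of $\operatorname{avg}_i\hat x_i\hat x_i'^*$, where $\hat x_i,\hat x_i'$ are the two batches. Put
$$B=(\Sigma+\eta I)^{-1/2},\qquad Z_i=B\hat x_i\hat x_i'^*B,\qquad a=\frac n{b_0\eta}.$$
By (4), $\|Z_i\|_{\rm op}\le a$ and
$$\operatorname{avg}_i\mathbb EZ_iZ_i^*\preceq aB(\Sigma+I/b_0)B\preceq a\Big(1+\frac1{b_0\eta}\Big)I.$$
The same bound holds for $Z_i^*Z_i$. By the matrix Bernstein inequality [21, Theorem 1.6],
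$$\Pr\Big[\|\operatorname{avg}_i(Z_i-\mathbb EZ_i)\|_{\rm op}>\tfrac12\Big]\le2n\exp\Big(-\frac{m/8}{4a/3+a/(b_0\eta)}\Big).$$
This is at most $0.1$, because $a/m\le(C\log n)^{-1}$ and $a/(mb_0\eta)\le(C\log n)^{-2}$. Outside this event,
$$\tfrac12(\Sigma-\eta I)\preceq\hat\Sigma\preceq\tfrac12(3\Sigma+\eta I).$$

Let $V$ be spanned by the top $\min\{n,\lceil1/\eta\rceil\}$ eigenvectors of $\hat\Sigma$. Since $\operatorname{tr}\Sigma\le1$, the upper bound shows that all remaining eigenvalues are at most $2\eta$. The lower bound then gives $v^*\Sigma v\le5\eta\|v\|^2$ for $v\perp V$. ∎

From now on, $\Pi$ is the orthogonal projection onto $V$ and $z_i=\Pi x_i$.

### 4.2 Inferring the Tensor Subspace

The space $V^{\otimes t}$ is too large to work in. We replace it by the last member of a chain $W_0=\mathbb R$, $W_j\subseteq W_{j-1}\otimes V$. Let $\Pi_j$ be the orthogonal projection of $V^{\otimes j}$ onto $W_j$.

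**Lemma 6 (Nested subspaces).** *Let $0<\delta\le1$ and $Q=\lceil3t^2/\delta^2\rceil$. Using $\mathrm{poly}(R,2^t,1/\delta)$ draws and at most $2t$ entries per draw, one can compute a chain with $1\le\dim W_j\le Q$ such that, with probability at least $0.9$,*
$$\operatorname{avg}_i\big\langle(I-\Pi_t)u^{\otimes t},z_i^{\otimes t}\big\rangle^2\le\delta^2\quad\text{for every unit }u\in V.$$

**Proof.** Put $\beta=\delta^2/(3t^2)$. Given $W_{j-1}$, let
$$y_i=(\Pi_{j-1}\otimes I)z_i^{\otimes j},\qquad\Gamma=\operatorname{avg}_iy_iy_i^*.$$
The operator $\Gamma$ has trace at most one. It acts on $W_{j-1}\otimes V$, which has dimension at most $QR$.

To estimate it, draw a row $i$. Project $j$ batches of size one onto $V$ to obtain $\zeta_1,\dots,\zeta_j$, and set $\hat y=(\Pi_{j-1}\otimes I)(\zeta_1\otimes\cdots\otimes\zeta_j)$. Given $i$, the mean of $\hat y$ is $y_i$. Each factor has second moment operator at most $2I$, so $\mathbb E[\|\hat y\|^2\mid i]\le2^tQR$.

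Let $\hat y'$ be a second, conditionally independent copy from the same row. Then $\hat y\hat y'^*$ has mean $\Gamma$ and expected squared Frobenius norm at most $(2^tQR)^2$. Average over $\lceil10t(2^tQR/\beta)^2\rceil$ draws and symmetrize. By Markov's inequality, the result $\hat\Gamma$ satisfies $\|\hat\Gamma-\Gamma\|_{\rm op}\le\beta$ except with probability $1/(10t)$.

Let $W_j$ be spanned by the top $Q$ eigenvectors of $\hat\Gamma$, or by all of them if there are fewer. The operator $\Delta_j=\Pi_{j-1}\otimes I-\Pi_j$ projects onto the span of the others. For $w$ in its range,
$$w^*\Gamma w\le(1/Q+2\beta)\|w\|^2\le(\delta/t)^2\|w\|^2.$$
Finally, telescoping gives
$$\big\langle(I-\Pi_t)u^{\otimes t},z_i^{\otimes t}\big\rangle=\sum_{j=1}^t\big\langle\Delta_ju^{\otimes j},z_i^{\otimes j}\big\rangle\langle u,z_i\rangle^{t-j}.$$
If all $t$ estimates succeed, each summand has root mean square at most $\delta/t$ over $i$. ∎

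### 4.3 Predicting a Row

Fix a row $x$ and let $z=\Pi x$. A *smoothed batch* is
$$\xi=\Pi\hat x+g/\sqrt b,$$
where $\hat x$ is a batch of size $b$ and $g$ is an independent standard Gaussian vector in $V$. It has mean $z$ and covariance at most $2I/b$. Take $t$ independent smoothed batches and write $\Xi=\xi_1\otimes\cdots\otimes\xi_t$.

A *filter* is a positive semidefinite operator $\rho$ on $V^{\otimes t}$ with trace one. It defines positive semidefinite operators $B_1,\dots,B_t$ on $V$ by
$$v^*B_jv=\sum_e(\xi_1\otimes\cdots\otimes\xi_{j-1}\otimes v\otimes e)^*\rho\,(\xi_1\otimes\cdots\otimes\xi_{j-1}\otimes v\otimes e),$$
where $e$ runs over an orthonormal basis of $V^{\otimes(t-j)}$. Put $A_j=B_j/\operatorname{tr}B_j$, or $A_j=0$ if the trace vanishes. Our prediction for the row is
$$h=\frac1t\sum_{j=1}^tA_j\xi_j. \tag{5}$$

**Lemma 7 (From scores to predictions).** *For every filter $\rho$,*
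$$\mathbb E\|x-h\|^2\le\|x\|^2-\mathbb E(\Xi^*\rho\,\Xi)^{1/t}+4/b.$$

**Proof.** By definition,
$$\operatorname{tr}B_1=1,\qquad\operatorname{tr}B_{j+1}=\xi_j^*B_j\xi_j,\qquad\xi_t^*B_t\xi_t=\Xi^*\rho\,\Xi.$$
Hence $\Xi^*\rho\,\Xi=\prod_j\xi_j^*A_j\xi_j$. If some trace vanishes, both sides are zero. The inequality of arithmetic and geometric means gives
$$(\Xi^*\rho\,\Xi)^{1/t}\le\frac1t\sum_j\xi_j^*A_j\xi_j. \tag{6}$$

The operator $A_j$ is independent of $\xi_j$ and has trace at most one. Therefore $A_j^2\preceq A_j$ and $\mathbb E\,\xi_j^*A_j\xi_j\le\mathbb E\,z^*A_jz+2/b$. It follows that
$$\mathbb E\|x-A_j\xi_j\|^2=\|x\|^2-2\,\mathbb E\,z^*A_jz+\mathbb E\,\xi_j^*A_j^2\xi_j\le\|x\|^2-\mathbb E\,\xi_j^*A_j\xi_j+4/b.$$
Average over $j$, and use (6) and the convexity of the squared norm. ∎

Next we show that sampling noise cannot destroy a good score. The Gaussian term in $\xi$ is there for this purpose.

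**Lemma 8 (Scores survive sampling).** *For every $w\in V^{\otimes t}$ with $\|w\|\le1$,*
$$\mathbb E\min\{1,|\langle w,\Xi\rangle|\}^{2/t}\ge e^{-6}\,|\langle w,z^{\otimes t}\rangle|^{2/t}.$$

**Proof.** First fix $v\in V$ with $a=\langle v,z\rangle\ne0$, and put $\tau=\|v\|/\sqrt b$. For $0<\lambda\le1/2$, consider the event $|\langle v,\xi\rangle|\le\lambda|a|$. Its probability is at most $\lambda|a|/\tau$, by the bound on the Gaussian density. It is also at most $8\tau^2/a^2$, by Chebyshev's inequality.

The geometric mean of these bounds, with weights $2/3$ and $1/3$, is $2\lambda^{2/3}$. This bound holds trivially for $1/2<\lambda\le1$. Writing $\ln_+=\max\{\ln,0\}$, we obtain
$$\mathbb E\ln_+\frac{|\langle v,z\rangle|}{|\langle v,\xi\rangle|}\le\int_0^\infty2e^{-2y/3}\,dy=3. \tag{7}$$

Now let $f_j=\langle w,\xi_1\otimes\cdots\otimes\xi_j\otimes z^{\otimes(t-j)}\rangle$. We may assume $f_0\ne0$. Given the first $j-1$ batches, there is a vector $v$ with $f_{j-1}=\langle v,z\rangle$ and $f_j=\langle v,\xi_j\rangle$. Inductively, every $f_j$ is nonzero almost surely, and (7) gives $\mathbb E\ln_+|f_0/f_t|\le3t$. Since $|f_0|\le1$,
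$$\min\{1,|f_t|\}\ge|f_0|\exp(-\ln_+|f_0/f_t|).$$
Raise this to the power $2/t$ and apply Jensen's inequality. ∎

### 4.4 Fitting the Filter

For $0<\gamma\le1/2$, set
$$\theta=\frac{e^{-6}\gamma^2}{16K},\qquad b=\Big\lceil\frac{800}\theta\Big\rceil,\qquad\eta=\frac{\gamma^2}{10k},\qquad\delta=\frac{(\gamma/2)^t}{\sqrt k}.$$
With $\Xi$ taken from a random row, define the concave function
$$\Phi(\rho)=\mathbb E\min\{1,\Xi^*\rho\,\Xi\}^{1/t}.$$

> **Algorithm 1: Improve$(X)$**
> 1. Compute $V$ by Lemma 5 and $W_1,\dots,W_t$ by Lemma 6.
> 2. Make $\lceil CQ^2/\theta^2\rceil$ draws, with $t$ smoothed batches each.
> 3. Maximize the resulting empirical version of $\Phi$, to within $\theta$, over filters supported on $W_t$.
> 4. Apply (5) to every row with this filter and fresh batches. Return the matrix $H$ of predictions.

**Proposition 9 (One round).** *Algorithm 1 satisfies*
$$\mathbb E\|X-H\|^2\le\|X\|^2+4/b-\theta\cdot\mathbf 1\{\|X\|_{\rm row}>\gamma\}.$$

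**Proof.** Let $\hat\rho$ be the fitted filter. By Lemma 7 and $\Phi\ge0$, it suffices to show that $\mathbb E\,\Phi(\hat\rho)\ge\theta$ when $\|X\|_{\rm row}>\gamma$. Fix a partition attaining (1), with labels $c(i)$. Suppose that Lemmas 5 and 6 succeed.

For $v=(I-\Pi)\mu_c$, Jensen's inequality and Lemma 5 give
$$\alpha_c\|v\|^4=\alpha_c\langle v,\mu_c\rangle^2\le5\eta\|v\|^2.$$
Consequently $\sum_c\alpha_c\|\Pi\mu_c\|^2\ge\gamma^2-5k\eta=\gamma^2/2$. Let $u_c\in V$ be a unit vector in the direction of $\Pi\mu_c$, chosen arbitrarily if that vector is zero. By Jensen's inequality again,
$$\operatorname{avg}_i\langle u_{c(i)},z_i\rangle^2\ge\gamma^2/2.$$

Put $w_c=\Pi_tu_c^{\otimes t}$ and $e_i=\langle u_{c(i)},z_i\rangle^t-\langle w_{c(i)},z_i^{\otimes t}\rangle$. Applying Lemma 6 to each $u_c$ gives $\operatorname{avg}_ie_i^2\le k\delta^2=(\gamma/2)^{2t}$. Hence $\operatorname{avg}_i|e_i|^{2/t}\le\gamma^2/4$. The function $y\mapsto|y|^{2/t}$ is subadditive for $t\ge2$, so
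$$\operatorname{avg}_i|\langle w_{c(i)},z_i^{\otimes t}\rangle|^{2/t}\ge\gamma^2/4.$$

Since $\|w_c\|\le1$, there is a filter $\rho_\star$ supported on $W_t$ with $\rho_\star\succeq\frac1k\sum_cw_cw_c^*$. Lemma 8 yields
$$\Phi(\rho_\star)\ge k^{-1/t}e^{-6}\gamma^2/4=4\theta.$$

It remains to control the empirical objective. We have
$$\Phi(\rho)=\int_0^1\Pr[\Xi^*\rho\,\Xi>y^t]\,dy.$$
These events are halfspaces in the matrix $(\Pi_t\Xi)(\Pi_t\Xi)^*$, so they form a class of VC dimension at most $Q^2+1$. For a class of VC dimension $d$, the expected largest deviation of empirical probabilities on $q$ samples is $O(\sqrt{d/q})$ [22, Theorem 8.3.23].

Thus, with probability at least $0.9$, the empirical objective is uniformly within $\theta/2$ of $\Phi$. In that case $\Phi(\hat\rho)\ge2\theta$. All three steps succeed with probability at least $0.7$, so $\mathbb E\,\Phi(\hat\rho)\ge\theta$. ∎

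### 4.5 Efficient Implementation

We store an orthonormal basis of $W_j$ in the coordinates of $W_{j-1}\otimes V$. This takes at most $Q^2R$ numbers. Projections of product tensors are computed by the recursion
$$\Pi_j(\xi_1\otimes\cdots\otimes\xi_j)=\Pi_j\big(\Pi_{j-1}(\xi_1\otimes\cdots\otimes\xi_{j-1})\otimes\xi_j\big).$$

Tracing out the last factor of an operator supported on $W_j$ gives an operator supported on $W_{j-1}$. Hence all successive partial traces of $\rho$ are matrices of order at most $Q$, and they determine the operators $B_j$.

Step 3 maximizes an explicit concave function, with values in $[0,1]$, over positive semidefinite matrices of trace one and order at most $Q$. The ellipsoid method does this in polynomial time. Algorithm 1 therefore runs in time $\mathrm{poly}(m,n,k,\gamma^{-t})$.

## 5 Additive Combinations

### 5.1 Recovering Stencils

The predictions of Algorithm 1 are not stencils. They are, however, fully known matrices, so we can compress them without further ratings.

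**Lemma 10 (Compression).** *Given $F$ with $\|F\|\le1$, one can deterministically compute in polynomial time a sum $S(F)$ of at most $4\gamma^{-8}$ stencils such that*
$$\|F-S(F)\|_{\rm st}\le2\gamma,\qquad\langle F-S(F),S(F)\rangle=0,\qquad\|S(F)\|\le1.$$

**Proof.** We first build a list of row partitions, starting from the empty list. Let $U\subseteq\mathbb R^m$ be the span of their class indicators and $P_U$ the orthogonal projection onto it. Let $y_i$ be the rows of $Y=F-P_UF$. For a set $\mathcal C\subseteq\{\gamma^2y_1,\dots,\gamma^2y_m\}$, define
$$g(\mathcal C)=\operatorname{avg}_i\max_{v\in\mathcal C\cup\{0\}}\big(2\langle y_i,v\rangle-\|v\|^2\big).$$
This function is monotone and submodular, and $g(\emptyset)=0$.

Suppose that $\|Y\|_{\rm row}>\gamma$. Choose one random row from each class of a partition attaining (1), and scale it by $\gamma^2$. The expected value of $g$ on this set is at least
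$$2\gamma^2\|Y\|_{\rm row}^2-\gamma^4\|Y\|^2>\gamma^4.$$
Greedy selection of $k-1$ elements attains at least a fraction $1-(1-1/k)^{k-1}\ge1/2$ of the best value on $k$ elements [16].

If the greedy value is at most $\gamma^4/2$, we may therefore stop with $\|Y\|_{\rm row}\le\gamma$. Otherwise, assign each row to its best center in $\mathcal C\cup\{0\}$ and add this partition to the list. Subtracting these centers lowers $\|Y\|^2$ by $g(\mathcal C)>\gamma^4/2$, and projecting off the enlarged $U$ does at least as well. So we stop after at most $2\gamma^{-4}$ partitions.

Apply the same procedure to the columns of $P_UF$, obtaining $U'\subseteq\mathbb R^n$. Set $S(F)=P_UFP_{U'}$. Each of the two steps contributes at most $\gamma$ to the error in $\|\cdot\|_{\rm st}$. The matrix $S(F)$ is the orthogonal projection of $F$ onto $U\otimes U'$, which gives the other two properties. Every element of that space is a sum of stencils, one for each pair of a row partition and a column partition. ∎

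### 5.2 Backfitting

Put $\gamma=\epsilon/5$ and $L=\lceil50/\theta\rceil$.

> **Algorithm 2: FACTS**
>
> Start with $F_0=0$. For $l=0,\dots,L-1$, let $X_l=(M-F_l)/2$ and toss a fair coin.
> - On heads, let $H=\text{Improve}(X_l)$.
> - On tails, read $b$ independent uniform entries of $X_l$ to form its usual unbiased estimate $\hat X$. Let $H=\mathcal P_l\hat X$, where $\mathcal P_l$ is the orthogonal projection onto $\operatorname{span}\{F_l,S(F_l)\}$.
>
> Obtain $F_{l+1}$ by clipping the entries of $F_l+2H$ to $[-1,1]$.
>
> Return $F=F_l$ and $\hat S=S(F_l)$ for a uniformly random $l\in\{0,\dots,L-1\}$.

The entries of $X_l$ lie in $[-1,1]$. Since $F_l$ is known, a batch from $M$ supplies a batch from $X_l$.

**Lemma 11 (Convergence).** *With independent batches, the four quantities in Theorem 3 are all at most $4\gamma$ with probability at least $0.98$.*

**Proof.** On tails, $\operatorname{Var}\langle B,\hat X\rangle\le\|B\|^2/b$ for every matrix $B$. As $\mathcal P_l$ has rank at most two,
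$$\mathbb E\|X_l-H\|^2\le\|X_l\|^2-\|\mathcal P_lX_l\|^2+2/b.$$

Call round $l$ *bad* if $\|X_l\|_{\rm row}>\gamma$ or $\|\mathcal P_lX_l\|>\gamma$. Clipping does not increase the distance to $M$, and $\gamma^2\ge\theta$. Together with Proposition 9, this gives
$$\mathbb E\|X_{l+1}\|^2\le\mathbb E\|X_l\|^2+\frac4b-\frac\theta2\Pr[l\text{ is bad}].$$
Sum over $l$ and use $\|X_0\|^2\le1/4$. A random round is bad with probability at most
$$\frac1{2L\theta}+\frac8{b\theta}\le0.02.$$

If the round is not bad, then $\|M-F\|_{\rm row}$, $|\langle M-F,F\rangle|$ and $|\langle M-F,\hat S\rangle|$ are at most $2\gamma$. Lemma 10 now gives $\|M-\hat S\|_{\rm st}\le4\gamma$ and $|\langle M-\hat S,\hat S\rangle|\le2\gamma$. ∎

### 5.3 Missing Entries

**Proof of Theorem 3.** We must simulate the batches from the revealed entries.

*Rows with few ratings.* Let $M'$ be obtained from $M$ by zeroing every row with fewer than $pn/2$ revealed entries. Chebyshev's inequality gives $\mathbb E\|M-M'\|^2\le4/(pn)$. By (2) and Markov's inequality, $\|M-M'\|\le\gamma$ with probability at least $0.99$.

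Condition on the number of revealed entries in each row. Then $M'$ is fixed, and the revealed sets $\Omega_i$ are independent uniform sets of the given sizes. We run Algorithm 2 on $M'$. Its zeroed rows require no data.

*The number of reads.* The coins, draws and batch sizes can all be fixed in advance, independently of the data. Apart from draws, the number of entries read in each row is at most
$$L(2b_0+tb)=O\Big(\epsilon^{-4}\big(tK^2+Kk\sqrt{n/m}\,\log n\big)\Big)\le pn/4.$$
In particular, all batch sizes are at most $n$.

Each draw reads at most $tb$ entries. There is a number $q=(k/\epsilon^t)^{O(1)}$ that bounds both $tb$ and the total number of draws. If $m\ge100q^2$, then all drawn rows are distinct with probability at least $0.99$, and draws add at most $tb\le pn/4$ reads to any row. If $m<100q^2$, the last term of (2) gives $pn=N/m\ge4q^2$, and all draws together read at most $pn/4$ entries.

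Thus, with probability at least $0.99$, no row is read more than $pn/2$ times. Otherwise we return zero.

*Independence.* For each row that was not zeroed, first generate all its batch supports as independent uniform subsets of the columns. Their union has size at most $|\Omega_i|$. Map this union into $\Omega_i$ by a uniformly random injection.

Since $\Omega_i$ is uniform, this is a uniformly random injection into the set of all columns. The joint law of the supports is invariant under column permutations. Their images are therefore again independent uniform subsets, and they contain only revealed entries.

Lemma 11 now applies to $M'$. Since $\|F\|,\|\hat S\|\le1$, replacing $M'$ by $M$ changes each of the four quantities by at most $\gamma$. All four are thus at most $5\gamma=\epsilon$, with total failure probability at most $0.04$. The running time follows from Section 4.5 and Lemma 10. ∎

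## 6 Lower Bounds

### 6.1 Ratings per User

The first bound is elementary and holds regardless of running time.

**Proposition 12 (Bits are necessary).** *Let $\ell=\lfloor\log_2k\rfloor$ and let $s\ell$ divide $n$. There is a random sign matrix $M$, always a sum of $s$ stencils with $\Lambda=\sqrt s$, on which every estimator has expected squared error at least $1/2$ when $N\le ms\ell/2$.*

**Proof.** Split the columns into $s\ell$ equal groups. Give each pair of a row and a group an independent uniform sign. The restriction to any $\ell$ groups is a stencil of norm $s^{-1/2}$, with at most $2^\ell$ row classes and $\ell+1$ column classes. With probability at least $1-pn/(s\ell)\ge1/2$, a given pair has no revealed entry. Its sign is then independent of the data. ∎

The same construction with $r$ groups shows that a bound of $r$ on the rank, by itself, requires order $r$ ratings per user.

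### 6.2 The Shape of the Matrix

For the second term we use low-degree polynomials, a standard restricted model of efficient estimation. The proof follows the cumulant method of Schramm and Wein [18], in a dual form related to [19].

Let $k=2^{\ell+1}$. Choose signs $\sigma_i,\sigma_j'$ and vectors $c_i,d_j\in\mathbb F_2^\ell$ independently and uniformly. Then
$$S_{ij}=\sigma_i\sigma_j'(-1)^{c_i\cdot d_j}$$
is a stencil. Obtain $M$ by flipping each entry independently with probability $1/4$, so that $\mathbb E\|M-S/2\|^2=3/4$. Let $O_{ij}$ indicate that an entry is revealed, and put $Y_{ij}=O_{ij}M_{ij}$.

**Theorem 13 (Low-degree barrier).** *Suppose that $N\le k\sqrt{mn}/2$ and $n\ge2(D+1)^6k^4$. Let $f$ be a polynomial of degree at most $D$ in the entries of $Y$ other than $Y_{11}$. Its coefficients may depend arbitrarily on $O$. Then*
$$\mathbb E(f-M_{11})^2\ge1-p/36.$$

**Proof.** Below, $G$ and $A$ range over sets of at most $D$ positions other than $(1,1)$, and superscripts denote products over positions. Let $\chi_G$ be the joint cumulant of $S_{11}$ and the entries of $S$ in $G$. The relation between moments and cumulants gives
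$$\mathbb E[S_{11}S^A]=\sum_{G\subseteq A}\chi_G\,\mathbb ES^{A\setminus G}.$$

Put $Z_{ij}=\frac43O_{ij}(M_{ij}-S_{ij}/2)$ and $\Psi=\sum_G2^{-|G|}\chi_GZ^G$. Given $S$ and $O$, the $Z_{ij}$ are independent and centered, and $\mathbb E[Z_{ij}Y_{ij}\mid S,O]=O_{ij}$. Hence
$$\mathbb E[\Psi Y^A\mid O]=2^{-|A|}O^A\sum_{G\subseteq A}\chi_G\,\mathbb ES^{A\setminus G}=\mathbb E[S_{11}Y^A\mid O].$$
As $Y_{ij}^2=O_{ij}$, we may take $f$ multilinear. We conclude that $\mathbb E[fM_{11}]=\frac12\mathbb E[f\Psi]$. Also, by orthogonality,
$$\mathbb E\Psi^2=\sum_G\chi_G^2(p/3)^{|G|}. \tag{8}$$

*Bounding the cumulants.* View $J=G\cup\{(1,1)\}$ as a bipartite graph with $e$ edges and $v$ vertices. The cumulant vanishes unless $J$ is connected and all its degrees are even. Assume this, and put $h=e-v\ge0$.

For any graph $J'$, the moment $\mathbb ES^{J'}$ is zero if some degree is odd. Otherwise it is $(k/2)^{-\operatorname{rk}J'}$, where $\operatorname{rk}$ is the rank of the biadjacency matrix over $\mathbb F_2$.

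If $h\ge1$, at most $h$ vertices of $J$ have degree above two. They divide its edges into at most $2h$ chains. Expand $\chi_G$ as a sum over partitions $\pi$ of the edges, with coefficients $\pm(|\pi|-1)!$. Only partitions into unions of chains contribute. There are at most $(2h)^{2h}$ ordered partitions of the chains, and rank is subadditive, so
$$|\chi_G|\le(2h)^{2h}(k/2)^{-\operatorname{rk}J}.$$
With $0^0=1$, this also holds for $h=0$, when $J$ is a cycle.

Delete the vertices of degree above two, or one vertex if $h=0$. At most $\max\{2h,1\}$ paths remain. A path on $v'$ vertices has rank $\lfloor v'/2\rfloor$. Thus
$$2\operatorname{rk}J\ge v-3h-2=e-4h-2.$$

*Counting the graphs.* Traverse $J$ by an Euler tour that starts with the edge $(1,1)$. Exactly $h$ of its $e$ vertex slots repeat an earlier vertex, which allows at most $e^{2h}$ patterns. A pattern with $v_1$ rows and $v_2$ columns has $v_1,v_2\le e/2$. Its number of labelings is therefore at most
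$$m^{v_1-1}n^{v_2-1}\le(mn)^{e/2-1}n^{-h}.$$
Using $h\le e\le D+1$ in (8), we obtain
$$\mathbb E\Psi^2\le\frac p3\sum_{e\ge4}\Big(\frac{2p\sqrt{mn}}{3k}\Big)^{e-2}\sum_{h\ge0}\Big(\frac{(D+1)^6k^4}n\Big)^h\le\frac p3\cdot\frac16\cdot2=\frac p9.$$
Finally, $\mathbb E(f-M_{11})^2=1+\mathbb Ef^2-\mathbb E[f\Psi]\ge1-\frac14\mathbb E\Psi^2$. ∎

## 7 Discussion

For tall matrices, the logarithmic description of a user in an additive co-clustering leads to a logarithmic number of ratings in polynomial time. This holds even when the matrix is only loosely described by stencils. For square matrices, Theorem 13 is evidence that efficient algorithms cannot obtain the same saving. It is not a lower bound against all polynomial-time algorithms.

The result is asymptotic. Its constants and its additive polynomial term are large, it assumes uniform sampling, and it does not analyze the $k$-means or Gibbs procedures of [1]. The main quantitative question left open is the dependence on the total norm: order $\Lambda^2\log k$ ratings per user are necessary, while we use $\Lambda^{4+\kappa}\log k$.
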